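\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\title{\Large Burkhardt's label propagation takes log steps on paths,\\
but not on all graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burkhardt's label propagation algorithm finds the connected components of a
simple, undirected graph with $n$ vertices and $m$ edges while keeping exactly
$2m$ directed edges. When the graph is a path, it converges in $O(\log n)$ steps.
We give a short, self-contained proof of this result. The bound for paths holds
for every ordering of the vertices and follows from one inequality between
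interval lengths.

The logarithmic bound was conjectured for all graphs. A separate construction
shows that the conjecture is false: there are connected graphs of bounded
diameter on which the algorithm takes $\Omega(\log^2 n/\log\log n)$ steps.
\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a simple, undirected graph with $n$ vertices and $m$ edges.
Vertices are compared by their IDs. The task is to label each vertex with the
least vertex of its connected component.

Burkhardt~\cite{burkhardt} does this with a single rule. Each edge is stored as
two opposite arcs, and each vertex $v$ holds a label $L(v)$. In one step every
arc $(v,u)$ offers $L(v)$ to $u$ and turns into $(u,L(v))$. If that would be a
loop, the arc is reversed instead.

The difficulty in analyzing this rule is that different parts of the graph
interact long before any of them has converged. We therefore measure progress
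one vertex at a time. On a path, the label of $v$ is the minimum of an interval
around $v$. We prove a lower bound on the length of that interval which grows
geometrically with the number of steps.

\section{Our contribution}
The main unconditional result of~\cite{burkhardt} consists of its Lemmas~1 and~2
and Proposition~2. We prove it in the following form. Logarithms are base two.

\begin{theorem}\label{thm:main}
On every simple, undirected graph, Algorithm~\ref{alg:core} has $2m$ arcs at each
step, counted with multiplicity, and finds the connected components. On a path
with any ordering of its $n$ vertices, the labels are final after at most
$12\log n+7$ steps.
\end{theorem}

The whole proof is in Section~\ref{sec:core} and uses no outside result. The
argument in~\cite{burkhardt} analyzes four-vertex paths, then pairs of stars, and
then merges blocks of doubling size. Its last stage assumes that each block
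becomes a star on its own minimum, which can fail. On the sequentially labeled
path, for instance, all labels other than the global minimum stay distinct. We
replace the three stages by one induction with two cases
(Lemma~\ref{lem:growth}). Our constant is larger than the count $3+3\log n$ that
ends the earlier argument. The bound stated there is $O(\log n)$, as here.

The bounds for general graphs in~\cite[Theorems~1--4]{burkhardt} assume its
Conjecture~1, that Algorithm~\ref{alg:core} always converges in $O(\log n)$ steps.
We show that Theorem~\ref{thm:main} cannot be strengthened in this way.

\begin{theorem}\label{thm:lower}
For infinitely many $n$ there is a connected graph with $n$ vertices, $O(n)$
edges and diameter $O(1)$, and an ordering of its vertices, on which
Algorithm~\ref{alg:core} takes $\Omega(\log^2 n/\log\log n)$ steps.
\end{theorem}

The proof is in Appendix~\ref{sec:lower} and is not needed for
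Theorem~\ref{thm:main}.

\section{Computational models}
In a Combining CRCW PRAM, processors may read and write a memory cell
concurrently, and we let the least value written be stored. An EREW PRAM allows
no concurrent access. These models appear only in Section~\ref{sec:pram}. The
Stream-Sort and MapReduce algorithms of~\cite{burkhardt} use modified rules, and
we make no claim about them.

\section{Related work}
Shiloach and Vishkin~\cite{sv} find components in $O(\log n)$ time by hooking and
shortcutting trees. Liu and Tarjan~\cite{lt} analyze simpler algorithms of this
kind, with bounds of $O(\log n)$ and $O(\log^2 n)$ steps. They state that their
method gives $O(\log^2 n)$ steps for an early version of Burkhardt's algorithm.
They also observe that this algorithm shortcuts implicitly, which is the idea of
our Claim~\ref{clm:double}. Rastogi et al.~\cite{rastogi} prove a logarithmic
bound on paths for the related Hash-to-Min algorithm, using a hierarchy of local
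minima. Theorem~\ref{thm:lower} says nothing about these other algorithms.

Our intervals correspond to subtrees of the Cartesian tree of the
path~\cite{vuillemin}. The induction on them adapts the idea of parallel tree
contraction~\cite{mr} and of Rytter's pebble game~\cite{gr}: once one side of a
node is finished, pointer doubling can pass over that node.
Claim~\ref{clm:connected} is a local form of~\cite[Claim~1]{burkhardt}. The plan
of building a slow input from graphs that evolve into a prescribed graph appears
in the lower bound for Algorithm~S in~\cite{lt}.

\section{Principal algorithm}\label{sec:core}
Algorithm~\ref{alg:core} is the principal algorithm of~\cite{burkhardt}. At
\emph{time $k$}, just before step $k$, it has a multiset $E_k$ of arcs and labels
$L_k$. Adjacency and walks in $E_k$ ignore the direction of arcs.

\begin{algorithm}[h]
\caption{(Burkhardt)}\label{alg:core}
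\begin{algorithmic}[1]
\Statex $E_1$ holds both orientations of each edge, and $L_1(v)$ is the least of
$v$ and its neighbors
\For{$k=1,2,\ldots$}
  \State $L_{k+1}:=L_k$
  \ForAll{$(v,u)\in E_k$}
    \If{$u\ne L_k(v)$}
      \State $L_{k+1}(u):=\min(L_{k+1}(u),L_k(v))$
      \State add $(u,L_k(v))$ to $E_{k+1}$ \Comment{label propagation}
    \Else
      \State add $(u,v)$ to $E_{k+1}$ \Comment{symmetrization}
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Each arc has one successor, which is not a loop, so there are always $2m$ arcs.
Labels never increase, $L_k(v)\le v$, and in both branches
\begin{equation}\label{eq:pass}
(v,u)\in E_k \quad\Longrightarrow\quad L_{k+1}(u)\le L_k(v).
\end{equation}

\begin{claim}\label{clm:min}
$L_k(v)$ is the least of $v$ and its neighbors in $E_k$. The smaller end of every
arc of $E_{k+1}$ is a value of $L_k$.
\end{claim}

\begin{proof}
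Assume the first statement at time $k$. The successor of $(v,u)\in E_k$ then has
smaller end $L_k(v)$, and its larger end has label at most $L_k(v)$ at time
$k+1$. So at time $k+1$ no vertex has a neighbor below its label.

It remains to join $v$ to $x=L_{k+1}(v)$ when $x\ne v$. If this label is new,
propagation has created $(v,x)$. Otherwise $E_k$ contains $(v,x)$, which is
reversed, or $(x,v)$, which becomes $(v,L_k(x))$. In the last case
\eqref{eq:pass} forces $L_k(x)=x$.
\end{proof}

\begin{claim}\label{clm:double}
$L_{k+2}(v)\le L_k(L_k(v))$.
\end{claim}

\begin{proof}
We may assume $x=L_k(v)\ne v$. By Claim~\ref{clm:min} and symmetrization, $(x,v)$
lies in $E_k$ or $E_{k+1}$. Apply~\eqref{eq:pass}.
\end{proof}

\begin{claim}\label{clm:connected}
Suppose $L_k(X)\subseteq X$ for all $k$. Two vertices joined in $G$ by a walk
inside $X$ are joined in every $E_k$ by a walk inside $X$.
\end{claim}

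\begin{proof}
Each $v\in X$ is joined to $x=L_k(v)$ in $E_{k+1}$ inside $X$, by induction on
$v$. Indeed, if $x<v$, the successor of an arc between them joins $v$ to $x$ or
to $L_k(x)$, and the induction joins $L_k(x)$ to $x$. Now let $(v,u)\in E_k$ lie
inside $X$. Its successor joins $u$ to $v$ or to $L_k(v)$, so $u$ and $v$ remain
joined inside $X$.
\end{proof}

\begin{lemma}\label{lem:correct}
Eventually two consecutive steps change no label. When this happens, every
vertex is labeled with the minimum of its component.
\end{lemma}

\begin{proof}
Labels can decrease only finitely often. Suppose $L_k=L_{k+1}=L_{k+2}=L$.
Claim~\ref{clm:double} gives $L(L(v))=L(v)$. Applying~\eqref{eq:pass} to
$(v,u)\in E_k$ gives $L(u)\le L(v)$, and applying it to the successor, $(u,v)$ or
$(u,L(v))$, gives $L(v)\le L(u)$. By Claim~\ref{clm:connected} with $X=V$, the map
$L$ is constant on each component. Labels never leave their component, so its
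minimum is labeled with itself.
\end{proof}

One step after the labels are final, each component is a star by
Claim~\ref{clm:min}.

Now let $G$ be a path with least vertex $r$. Place its vertices at the points
$1,\ldots,n$ of a line, in path order.

\begin{definition}
Let $I(x)$ be the open interval around $x$ that ends at the nearest smaller
vertex on each side. If there is none on the left or right, it ends at $-n$ or
$2n$, respectively. The vertex $x$ \emph{covers} the vertices in $I(x)$. It splits
$I(x)$ into a \emph{long arm} and a \emph{short arm}, of lengths
$\lambda(x)\ge\delta(x)\ge1$. Put $s(x)=\lambda(x)+\delta(x)$.
\end{definition}

If $x\ne r$, its short arm ends at a vertex and $s(x)\le2n$.

The smaller end of every arc covers the larger end. This holds in $E_1$, and it
passes to a new arc $(u,L_k(v))$ because the subpaths from $u$ to $v$ and from
$v$ to $L_k(v)$ contain nothing below $L_k(v)$. In particular $L_k(v)$ covers $v$.
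Moreover,
\begin{equation}\label{eq:nest}
\text{if $x'<x$ and both cover $v$, then $I(x)$ lies in one arm of $x'$, so }
\lambda(x')\ge s(x).
\end{equation}
The reason is that $I(x)$ meets $I(x')$ but contains neither $x'$ nor an endpoint
of $I(x')$. Thus covering is transitive, and $s$ and $\lambda$ are nondecreasing
along $v,L_1(v),L_2(v),\ldots$.

\begin{lemma}\label{lem:hook}
If $x\ne r$ and no vertex strictly inside the short arm of $x$ is a value of
$L_k$, then $L_{k+3}(x)<x$.
\end{lemma}

\begin{proof}
We may assume $L_{k+1}(x)=x$. Let $U$ be the set of vertices strictly inside the
short arm, and let $X=U\cup\{v:v\le x\}$. A vertex covering a member of $U$ lies
in $X$, so Claim~\ref{clm:connected} applies. Hence $E_{k+1}$ has a walk inside $X$
from $x$ to a smaller vertex.

By Claim~\ref{clm:min}, no arc of $E_{k+1}$ has both ends in $U$. A shortest such
walk therefore has exactly one inner vertex $u$, and $L_{k+1}(u)<x$. Either
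$(u,x)\in E_{k+1}$, or $(x,u)\in E_{k+1}$ and then $(u,x)\in E_{k+2}$.
Apply~\eqref{eq:pass}.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $k=7j+1$ and $\beta=(3/2)^j$ for an integer $j\ge0$. Every $v$ with
$L_k(v)\ne r$ satisfies
\[
s(L_k(v))\ \ge\ \max(\lambda(v),\beta)+\beta .
\]
\end{lemma}

\begin{proof}
For $j=0$ use $s(L_1(v))\ge s(v)\ge\lambda(v)+1$. Assume the lemma for $j$ and let
$L_{k+7}(v)\ne r$. The inequality for $j+1$ will follow from
\begin{equation}\label{eq:goal}
s(L_{k+7}(v))\ \ge\ \max(\lambda(v),\beta)+2\beta .
\end{equation}
Put $x=L_{k+3}(v)$. If $\delta(x)\ge2\beta$, then
$s(x)=\lambda(x)+\delta(x)\ge\max(\lambda(v),2\beta)+2\beta$, which
gives~\eqref{eq:goal}.

If $\delta(x)<2\beta$, every vertex $u$ strictly inside the short arm of $x$ has
$s(u)\le\delta(x)<2\beta$. By the induction hypothesis, $u$ is not a value of
$L_k$. Claim~\ref{clm:double} and Lemma~\ref{lem:hook} now give
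\[
z:=L_{k+5}(v)\le L_{k+3}(x)<x,\qquad L_{k+7}(v)\le L_{k+5}(z)\le L_k(z).
\]
All these vertices cover $v$, and $L_k(z)\ne r$. Using~\eqref{eq:nest} and the
hypothesis, first for $z$ and then for $v$, we get
\[
s(L_{k+7}(v))\ge s(L_k(z))\ge\lambda(z)+\beta\ge s(x)+\beta
\ge\max(\lambda(v),\beta)+2\beta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The arc count was noted above, and correctness is Lemma~\ref{lem:correct}. On a
path, take $j=\lfloor\log_{3/2}n\rfloor+1$. By Lemma~\ref{lem:growth}, a label
$x\ne r$ at time $7j+1$ would have $s(x)>2n$, which is impossible. Finally,
$7j\le12\log n+7$.
\end{proof}

The sharper bound of~\cite{burkhardt} for the sequential order can be read
directly from the arcs. Let $F_0=F_1=1$ and $F_{k+1}=F_k+F_{k-1}$.

\begin{proposition}
On the path $1,2,\ldots,n$ we have $L_k(v)=\max(v-F_k,1)$. The labels are thus
final after $\log_\phi n+O(1)$ steps, where $\phi$ is the golden ratio.
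\end{proposition}

\begin{proof}
Let $f(v)=\max(v-1,1)$. By induction, $E_k$ consists of $(v,f^{F_k}(v))$ and
$(f^{F_{k-1}}(v),v)$ for $v>1$. Indeed, these arcs give $L_k=f^{F_k}$, so the
first is reversed and the second becomes $(v,f^{F_{k+1}}(v))$.
\end{proof}

\section{PRAM algorithm}\label{sec:pram}
\begin{corollary}
On a path, Algorithm~\ref{alg:core} runs with $O(n)$ processors in $O(\log n)$
time on a Combining CRCW PRAM, and in $O(\log^2 n)$ time on an EREW PRAM.
\end{corollary}

\begin{proof}
Assign one processor to each arc and each vertex. On any graph, a step and the
stopping test of Lemma~\ref{lem:correct} take $O(1)$ time with combining writes.
On an EREW PRAM they take $O(\log n)$ time by sorting the memory requests, since
$p$ processors can sort $p$ items in $O(\log p)$ time~\cite{cole}. Apply
Theorem~\ref{thm:main}.
\end{proof}

\appendix
\section{Graphs with slow convergence}\label{sec:lower}
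We prove Theorem~\ref{thm:lower}. The main step delays a state of size $N$ by
$2\log N$ steps while increasing its size by a factor of only $O(\log N)$. We
iterate this step, and then show that the resulting state arises from an
undirected input.

\subsection{States}
By Claim~\ref{clm:min} the arcs determine the labels, and multiplicities do not
matter. So a \emph{state} is a set of arcs on an ordered vertex set, whose least
vertex we call $0$. An arc is \emph{owned} by its larger end. A \emph{root} is a
vertex that owns no arc, that is, one labeled with itself. In one step, an arc
owned by $v$ changes as follows:
\[
(u,v)\to(v,L(u)),\qquad (v,L(v))\to(L(v),v),\qquad
(v,u)\to(u,L(v))\ \text{ if }u\ne L(v).
\]
Only the third rule changes the owner, and it requires $v$ to have two smaller
neighbors.

We may \emph{discard} a set $J\not\ni0$ of vertices, with their arcs, in two
cases.
\begin{itemize}
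\item[(D1)] Each vertex of $J$ owns exactly one arc, and no vertex outside $J$
has a smaller neighbor in $J$.
\item[(D2)] No vertex outside $J\cup\{0\}$ has a neighbor in $J$.
\end{itemize}
By the three rules, either condition persists and the other vertices evolve as
if $J$ were absent. A state \emph{leads to} another in $t$ steps if the second is
obtained by running $t$ steps and discarding.

A \emph{token on $x$} is a vertex $\tau$ that owns exactly $(\tau,x)$ and
$(x,\tau)$. It stays on $x$ while $x$ is a root. If $x$ has label $x'$ at times
$k$ and $k+1$, a token on $x$ at time $k$ is a token on $x'$ at time $k+2$.

\begin{definition}
Let $K$ be a graph with least vertex $0$, and let $Y$ be an independent set in
which each vertex has exactly one smaller neighbor. The pair $(K,Y)$ is
\emph{admissible} if every vertex of $K-Y$ is within distance $5$ of $0$ in $K-Y$.
A \emph{ready state} for $(K,Y)$ consists of the edges of $K$, directed from the
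larger end to the smaller, and any number of additional vertices that are tokens
on vertices of $K-Y$.
\end{definition}

We call an edge of $K$ \emph{early} if its larger end is in $Y$.

\subsection{Delaying a ready state}
\begin{lemma}\label{lem:delay}
For each admissible $(K,Y)$ with $N\ge2$ edges there is an admissible $(K^+,Y^+)$
with $\Theta(N\log N)$ edges, and at least $2N$ edges, such that every ready state
for $(K^+,Y^+)$ leads to a ready state for $(K,Y)$ in at least $2\log N$ steps.
\end{lemma}

\begin{proof}
\emph{The tree.} Let $T_0$ be a single edge rooted at one end. Form $T_j$ by
joining the roots of two copies of $T_{j-1}$ to a new root, by paths of lengths
$2^{j-1}$ and $2^j$. Then $T_j$ has $(1+3j/2)2^j$ edges and exactly one leaf at
each depth $2^j,\ldots,2^{j+1}-1$.

Let $M=2^{t-1}$ be the least power of two with $M\ge N$. Take a path
$c_0,c_1,\ldots,c_{38M}=0$, the \emph{trunk}. For $j=0,\ldots,18$, attach a copy of
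$T_{t-1}$ with its root at $c_{2Mj}$. Root the resulting tree $B$ at $0$, and let
$f$ be its parent map, with $f(0)=0$. All other vertices of $B$ are new. For a
leaf $p$, put $p_i=f^{2^i-1}(p)$.

The map $p\mapsto p_t$ is a bijection from the leaves to the vertices $c_{2Mj+e}$
with $0\le j\le18$ and $0\le e<M$. For $i<t$, distinct leaves $p,p'$ and $d\ge0$,
\begin{equation}\label{eq:sep}
p'_i=f^d(p_i)\quad\Longrightarrow\quad 0<d<2^{i-1}.
\end{equation}
Indeed, $p'_i$ is off the trunk and is a common ancestor of $p$ and $p'$. Their
nearest common ancestor is thus the root of a copy of some $T_j$, with
$2^j\le2^i-1$. The number $d$ is the difference of their depths, so $0<d<2^j$.

\emph{The anchors.} Number the edges of $K$ by distinct $e\in\{0,\ldots,M-1\}$.
For edge $e$, choose a walk $a_0,a_1,\ldots,a_6=0$ that starts with this edge and
has $a_1,\ldots,a_6\notin Y$, padding it with zeros if necessary. Put
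$q_j=c_{2Mj+e}$. Give $q_{3j}$ the \emph{anchor} $a_j$ for $1\le j\le6$. Give the
anchor $a_0$ to $q_2$ if the edge is early, and to $q_0$ otherwise. The
\emph{chain} of $e$ consists of the $q_j$ from the first anchored one onward.

If $p_t$ has an anchor, call the leaf $p$ \emph{anchored} and denote the anchor
by $\alpha(p)$. Every vertex of $K$ is an anchor.

\emph{The graph $K^+$.} Start with the vertices of $K$ and $B$, but none of their
edges.
\begin{itemize}
\item For each $z\ne0$ in $B$, add vertices with $f(z)<y_z<u_z<z$, and the paths
$z,y_z,f(z)$ and $z,u_z,0$.
\item For each anchored leaf $p$, add vertices with $p<v_p<w_p$, and the path
$p,w_p,v_p,\alpha(p)$.
\end{itemize}
Extend these inequalities and the order of $K$ to a total order in which the
vertices of $K$ come first. Let $Y^+$ consist of the $y_z$. The paths $0,u_z,z$
and the walks $0,u_p,p,w_p,v_p,\alpha(p)$ show that $(K^+,Y^+)$ is admissible. Its
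size is as claimed. We follow a ready state through $2+2t+4$ steps.

\emph{The first two steps.} The first step changes no label. Writing $y_0=0$, we
have
\begin{align*}
(z,y_z)&\to(y_z,z)\to(z,f(z)), & (w_p,p)&\to(p,w_p)\to(w_p,y_p),\\
(z,u_z)&\to(u_z,y_z)\to(y_z,0), & (w_p,v_p)&\to(v_p,p)\to(p,\alpha(p)),\\
(y_z,f(z))&\to(f(z),y_z)\to(y_z,y_{f(z)}).
\end{align*}
The arcs $(u_z,0)$ and $(v_p,\alpha(p))$ are reversed twice. By (D2), discard all
$y_z,u_z,w_p$ and the tokens now on the $y_z$. By (D1), discard the $v_p$. No
token started on $Y^+$, so the remaining tokens are on vertices of $K$ or on
anchored leaves.

\emph{The next $2t$ steps.} For anchored $p$, call $p_i$ an \emph{$i$-front}. The
\emph{$i$-track} consists of the $i$-fronts and their images under repeated
application of $f^{2^i}$. We claim that for $0\le i\le t$, after $2i$ of these
steps:
\begin{itemize}
\item The vertices of $K$ are roots. Each $v\ne0$ in $B$ owns one arc, and each
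$i$-front $p_i$ owns one further arc, which joins it to $\alpha(p)$.
\item If $v\ne0$ is on the $i$-track, its first arc is $(v,f^{2^i}(v))$.
\end{itemize}
This holds for $i=0$. Assume it for some $i<t$ and put $g=f^{2^i}$. In the next
step, $(p_i,p_{i+1})$ becomes $(p_{i+1},\alpha(p))$ and no other arc changes owner.
The $(i+1)$-fronts are distinct, so they are now the vertices of $B$ that own two
arcs. By~\eqref{eq:sep}, $p_{i+1}$ was not an $i$-front, so its other arc is
$(g(p_{i+1}),p_{i+1})$. Since $g(p_{i+1})\ne0$, its label is $\alpha(p)$. In the
following step its new arc is reversed and no arc changes owner. This proves the
first item.

For the second, let $v\ne0$ be on the $(i+1)$-track and put $x=g(v)$. Both lie on
the $i$-track, and by~\eqref{eq:sep} neither is an $i$-front. Also
$x=f^d(p_{i+1})$ for some $p$, where $d$ is an odd multiple of $2^i$. Hence $x$ is
not an $(i+1)$-front, by~\eqref{eq:sep} if $i+1<t$ and by the trunk positions if
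$i+1=t$. So $x$ keeps the label $g(x)$ in the first step, and
$(v,x)\to(x,v)\to(v,g(x))$, as required.

Tokens on anchored leaves move to the anchors in the first two of these steps.

\emph{The last four steps.} Restart the clock at $0$. By (D1), discard the
nonzero vertices of $B$ that lie on no chain. Each chain is a directed path to
$0$, and each chain vertex $q$ with anchor $a$ also owns $(a,q)$. Consider
consecutive anchored vertices $q,q'$ of a chain, with anchors $a,a'$. Recall that
$a'\notin Y$.

If they are the vertices $q_2,q_3$ of an early edge, then
$(q,q')\to(q',a)\to(a,a')$. The arc $(a,a')$ is present at times $2$ and $4$, and
the tokens on $a$ are on $a'$ at time $4$. These are the only arcs owned by
vertices of $K$ before time $4$, so the vertices of $K-Y$ are roots until then.

Otherwise the chain runs $q,b,b',q'$, and
\begin{align*}
(q,b)&\to(b,a)\to(a,b), & (b,b')&\to(b',b)\to(b,q')\to(q',a),\\
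(b',q')&\to(q',b')\to(b',a'), & (a',q')&\to(q',a')\to(a',q')\to(q',a').
\end{align*}
At time $3$ the vertex $q'$ owns $(q',a)$ and $(q',a')$. At time $4$ this produces
$(\max(a,a'),\min(a,a'))$, unless $a=a'=0$.

At time $4$ each $q_{18}$ is a token on $0$. Every other chain vertex owns one
arc and is discarded by (D1). What remains is a ready state for $(K,Y)$.
\end{proof}

\subsection{Reaching a ready state}
An input graph has both orientations of every edge, whereas a ready state has
only one. We bridge this gap with paths that deliver arcs at chosen times.

Fix a set of \emph{core} vertices. For $k\ge2$ and core vertices $x<v$, a
\emph{$k$-fuse from $x$ to $v$} is a path $x,h_0,\ldots,h_{\ell-1},v$ with
$\ell=F_k-1$. Its inner vertices have degree two, exceed all core vertices, and
satisfy $h_0>\cdots>h_{\ell-1}$.

\begin{claim}\label{clm:fuse}
Suppose $x$ is a root at time $1$, $v$ is a root through time $k-2$, and
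$x<L_{k-1}(v)$. From time $2$, the two arcs between $x$ and $h_0$ evolve as a token
placed on $x$. The other arcs of the fuse hand to the core exactly $(v,x)$ at
time $k$ and $(L_{k-1}(v),x)$ at time $k+1$. After that, all that remains of them
in the fuse is one arc owned by each $h_i$ with $i\ge1$.
\end{claim}

\begin{proof}
Write $h_i=v$ for $i\ge\ell$, and let $W_j=\{i:F_j-1\le i<F_{j+1}-1\}$. We show
that at each time $j\le k-1$ the arcs among $h_0,\ldots,h_\ell$ are
\[
(h_i,h_{i+F_j})\ \text{ for }F_{j-1}-1\le i<\ell,\qquad
(h_{i+F_{j-1}},h_i)\ \text{ for }F_j-1\le i<\ell,
\]
and that $h_i$ gets the arc $(h_i,x)$ at time $j$ for $i\in W_j$. Such an $h_i$
has label $x$ at times $j$ and $j+1$.

This holds for $j=1$. Suppose it holds for some $j\le k-2$. An arc of the first
kind with $i\in W_{j-1}\cup W_j$ becomes $(h_{i+F_j},x)$, and these indices
$i+F_j$ form $W_{j+1}$. For $i\ge F_{j+1}-1$ the label of $h_i$ is $h_{i+F_j}$.
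Hence the other arcs of the first kind are reversed, and those of the second
kind become $(h_i,h_{i+F_{j+1}})$. This gives the statement for $j+1$.

At time $k-1$, every arc of the first kind has head $v$ and a tail labeled $x$,
so it becomes $(v,x)$. Every arc of the second kind is $(v,h_i)$ with
$i\in W_{k-1}$. It becomes $(h_i,L_{k-1}(v))$ and then $(L_{k-1}(v),x)$.
\end{proof}

\begin{lemma}\label{lem:start}
For each admissible $(K,Y)$ with $N\ge1$ edges there is a connected graph, with
$\Theta(N)$ vertices and edges and diameter $O(1)$, whose initial state leads to a
ready state for $(K,Y)$ in six steps.
\end{lemma}

\begin{proof}
For core vertices $x<w<v$, a \emph{$k$-latch on $(x,w,v)$} consists of a
$(k-1)$-fuse from $w$ to $v$ and a $k$-fuse from $x$ to $v$. Replace each edge
$\{x,z\}$ of $K$, with $x<z$, as follows.
\begin{itemize}
\item If it is early, add a core vertex $w$ with $x<w<z$, and a $3$-latch on
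$(x,w,z)$.
\item Otherwise add core vertices $w,b,c$ with $z<w<b<c$, a $4$-latch on
$(z,w,b)$, and a $5$-latch on $(x,b,c)$.
\end{itemize}
The vertices of $K$ are also core vertices. The size and diameter are as claimed,
and all core vertices are roots at time $1$.

By Claim~\ref{clm:fuse}, a $k$-latch on $(x,w,v)$ gives these core arcs:
\[
\begin{array}{c|c|c}
\text{time }k-1&\text{time }k&\text{time }k+1\\ \hline
(v,w)&(w,v),\ (v,w),\ (v,x)&(v,L_k(w)),\ (w,x),\ (x,v)
\end{array}
\]
The hypotheses of the claim hold by induction on time, because no other latch
gives $v$ an arc before time $k+2$. In particular, vertices of $K-Y$ are roots
through time $6$.

In a latch on $(x,w,v)$ with $k\in\{3,4\}$, the vertex $x$ lies in $K-Y$ and
$L_k(w)=w$. At time $k+2$ its arcs are $(w,x),(x,w),(v,x)$, so $w$ is a token on
$x$. Thus each early edge is a single arc, directed toward its smaller end, at
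times $5$ and $7$.

For any other edge $\{x,z\}$, the $4$-latch gives $L_5(b)=z$ and the arc $(b,z)$ at
time $6$. At that time the $5$-latch gives $(c,z),(b,x),(x,c)$. Both $(b,z)$ and
$(c,z)$ therefore become $(z,x)$ at time $7$, leaving $b$ and $c$ with one arc
each.

It remains to follow the tokens left by the fuses. Those on $K-Y$ stay there.
Each other one starts on $w$ or $v$ in a latch on $(x,w,v)$ with $k\in\{3,4\}$.
The vertex $w$ has label $x$ from time $k+1$, so its tokens are on $x$ at time
$k+3\le7$. From time $k-1$, a token $\tau$ on $v$ evolves as
\[
\{(\tau,v),(v,\tau)\}\to\{(v,\tau),(\tau,w)\}\to\{(\tau,x),(w,\tau)\}
\to\{(x,\tau),(\tau,x)\}.
\]
So at time $7$ all tokens are on $K-Y$. Discarding all $b$, $c$ and $h_i$ with
$i\ge1$ by (D1) leaves a ready state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K_0$ be the path $0,1,2$ and let $Y_0=\emptyset$. In a ready state for this
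pair, vertex $2$ has label $1$, so the labels are not final. Define
$(K_{i+1},Y_{i+1})=(K_i^+,Y_i^+)$ by Lemma~\ref{lem:delay}, and let $K_i$ have $N_i$
edges. Then $N_i\ge2^{i+1}$ and $\log N_{i+1}=\log N_i+\log\log N_i+O(1)$, so
$\log N_i=\Theta(i\log i)$.

Apply Lemma~\ref{lem:start} to $(K_j,Y_j)$ to get a graph with $n=\Theta(N_j)$
vertices. Its run passes through ready states for $K_j,K_{j-1},\ldots,K_0$. The
number of steps before the labels are final is therefore at least
\[
\sum_{i<j}2\log N_i=\Theta(j^2\log j)=\Theta(\log^2 n/\log\log n). \qedhere
\]
\end{proof}

\end{document}
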